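# Sharp Mixing Rates for Exponentiated Strongly Rayleigh Distributions Beyond Exponent Two

Claude

*Autonomous unpublished manuscript*

## Abstract

An Exponentiated Strongly Rayleigh (ESR) measure has the form $\nu\propto\mu^p$, where $\mu$ is Strongly Rayleigh (SR). Mariet, Sra and Jegelka bounded the mixing times of two samplers for these measures in terms of the pointwise distance from $\nu$ to an SR measure. We remove this dependence and determine the worst case of both samplers. For every fixed $p\ge2$, the worst-case relaxation time of the swap chain over homogeneous ESR measures on $n$ items is $2^{(p-2)n/2+O(\log n)}$, and determinantal measures attain this rate. For sets of size $k$ it is at most $\min\{e^{(p-2)k},2^{pk}\}$ times a polynomial. For the proposal-based sampler with the best SR proposal and $p>1$, the worst case over all ground sets is exactly $(k^k/k!)^{p-1}$.

## 1 Introduction

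Strongly Rayleigh measures, such as Determinantal Point Processes (DPPs), are standard models for selecting diverse subsets. Raising one to a power $p>1$ strengthens its preference for diversity. Mariet, Sra and Jegelka [13] introduced the resulting ESR measures and studied how to sample them. For a measure $\nu$ on $k$-subsets of $[n]$, their main bound [13, Thm. 3] says that the swap chain started at $S$ has mixing time

$$\tau_S(\epsilon)\le\inf_{\rho\in\mathrm{SR}}\,2nk\,r(\rho,\nu)^2\,\log\frac1{\epsilon\nu(S)}.\tag{1.1}$$

Here $r(\rho,\nu)$ is the largest pointwise ratio, in either direction, between $\rho$ and $\nu$. Their estimates of $r$ for DPPs diverge as the kernel becomes ill-conditioned. This leaves open how much a large exponent by itself slows the chain down.

We answer this question for $p\ge2$. For $p>2$, the recent algorithms for log-concave measures and their pairwise products [2, 7] no longer apply.

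**Summary of contributions.**

- A replacement for the factor $r^2$ in (1.1) that depends only on $n$, $k$ and $p$. Up to explicit polynomial factors it is $\min\{\binom nk^{(p-2)/2},\,e^{(p-2)k},\,2^{pk}\}$ (Theorem 2).
- The exact worst-case rate $2^{(p-2)n/2}$ of the swap chain on $n$ items. For bounded $p\ge 2$ and $k\le n/2$, the worst case is polynomial precisely when $(p-2)k=O(\log n)$ (Corollary 1).
- An SR proposal with which the proposal-based sampler has relaxation time at most $(k^k/k!)^{p-1}$, and a proof that this constant is optimal (Theorems 1 and 5).

### 1.1 Related work

Anari, Oveis Gharan and Rezaei [3] proved rapid mixing of the swap chain at $p=1$, building on Feder and Mihail [11]. Anari, Liu, Oveis Gharan and Vinzant [2] showed that $\mu^p$ is strongly log-concave for $p\le1$, which gives rapid mixing in that range.

OpenAI [17] and Chen and Liu [7] recently gave algorithms for approximately counting common bases of two matroids. Chen and Liu also treat log-concave weights, including products of two DPPs. Together with [2], their work gives polynomial-time algorithms for $\mu^p=\mu\cdot\mu^{p-1}$ when $1\le p\le2$. Our base case $p=2$ (Lemma 1) uses their method, a Bochner argument for a "soft intersection" with an overlap penalty. Our contribution is the passage from there to all larger exponents at the optimal rate.

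For very large constant $p$, Ohsaka [15] showed that the normalizing constant of an exponentiated DPP is NP-hard to approximate. For integer $p$, Ohsaka and Matsuoka [16] gave exact algorithms parametrized by rank or treewidth. For general ESR measures with $p>2$, we know of no mixing bound beyond those of [13].

The external field in Proposition 1 generalizes the $\ell_{2p}$ Lewis weights [9], whose connection with tilted volume sampling appears in [18]. The way $k^k/k!$ enters our bounds follows Nikolov's analysis of determinant maximization [14]. Proposition 3 uses a random reweighted subset of the ground set, as in the intermediate sampling of [1].

## 2 Exponentiated Strongly Rayleigh measures

Let $1\le k<n$, and let $\Omega$ be the family of $k$-subsets of $[n]$. A *weight* is a nonzero function $w:\Omega\to[0,\infty)$. We write
$$z^S=\prod_{i\in S}z_i,\qquad C+i=C\cup\{i\},\qquad w[C]=\sum_{X\supseteq C}w(X),\qquad \beta_k=\frac{k^k}{k!}\le\frac{e^k}{\sqrt{2\pi k}}.$$

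**Definition 1.** A weight $\mu$ is *SR* if $\sum_S\mu(S)z^S\ne0$ whenever every $z_i$ has positive imaginary part. The associated *ESR measure* with exponent $p$ is the probability measure $\nu\propto\mu^p$.

Throughout, $\mu$ is an SR weight on $\Omega$, $\nu\propto\mu^p$, and $E$ is the union of the sets in $\operatorname{supp}\mu$. The main example is a $k$-DPP, $\mu(S)=\det L[S]$ with $L\succeq0$ [3]. We use four standard facts.

- **(F1)** The SR property is preserved, as long as the result is nonzero, by multiplying by $z^S$ for $z\ge0$, restricting to supersets of a fixed set, complementing all sets, and taking products over disjoint ground sets. An SR measure on $2^{[n]}$ conditioned on $|S|=k$ is SR [6].
- **(F2)** An SR probability measure $\rho$ satisfies $\rho[C+i]\le\rho[C]\,\rho[\{i\}]$ for $i\notin C$ [6, Thm. 4.9].
- **(F3)** The support of an SR weight $\mu$ on $k$-sets is the family of bases of a matroid. For $|Q|=k-2$, the matrix $(\mu(Q+a+b))_{a,b\notin Q}$, with zero diagonal, has at most one positive eigenvalue [8].
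- **(F4)** Suppose a stable polynomial has degree at most $k$ in a variable $x$. Replacing each $x^j$ by $\binom kj^{-1}$ times the $j$-th elementary symmetric polynomial in $k$ new variables preserves stability [5].

## 3 Sampling from ESR measures

For $y\in(0,\infty)^E$, define the *height* of $S\in\operatorname{supp}\mu$ as $h(S)=\mu(S)(y^S)^{-1/p}$, so that $\mu(S)^p=h(S)^py^S$. In place of $r$-closeness we use a one-sided quantity that compares heights with their averages.

**Definition 2** (Peak ratio). Let $\Delta_y$ be the least positive number such that, whenever $C\subseteq S\in\operatorname{supp}\mu$,
$$h(S)^2\sum_{X\supseteq C}y^X\le\Delta_y^2\sum_{X\supseteq C}h(X)^2y^X,$$
where both sums run over $X\in\operatorname{supp}\mu$. The *peak ratio* is $\Delta=\inf_y\Delta_y$.

One choice of $y$ serves both samplers.

**Proposition 1** (Balancing field). *For $p>1$ there is $y\in(0,\infty)^E$ such that the SR probability measure $\rho(S)\propto\mu(S)(y^S)^{1-1/p}$ satisfies $\rho[\{i\}]=y_i$ for all $i\in E$.*

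If $\mu$ is a $k$-DPP, then $\rho$ is a $k$-DPP with a diagonally rescaled kernel.

### 3.1 The two samplers

Both samplers come from [13]. For a start $S\in\operatorname{supp}\nu$, let $\tau_S(\epsilon)$ be the first time at which the total variation distance to $\nu$ is at most $\epsilon$. The *relaxation time* is the inverse spectral gap.

**Algorithm 1** (Proposal-based sampler). From $S$, draw $T\sim\rho$ and move there with probability $\min\{1,\frac{\nu(T)\rho(S)}{\nu(S)\rho(T)}\}$.

The relaxation time of Algorithm 1 equals $M(\rho,\nu)=\max_{S\in\operatorname{supp}\nu}\nu(S)/\rho(S)$ [12].

**Algorithm 2** (Swap chain, lazy version). From $S$, stay put with probability $1/2$. Otherwise exchange a uniform element of $S$ for a uniform element outside $S$, and accept the resulting set $T$ with probability $\min\{1,\nu(T)/\nu(S)\}$.

Call $\{S,T\}\subseteq\Omega$ an *edge* if $|S\cap T|=k-1$. For a weight $w$, put
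$$\mathcal V_w(f)=\min_{c\in\mathbb R}\sum_Sw(S)(f(S)-c)^2,\qquad \mathcal E_w(f)=\sum_{\text{edges }\{S,T\}}\min\{w(S),w(T)\}\,(f(S)-f(T))^2 .$$
Let $K(w)$ be the least $K\ge0$ such that $\mathcal V_w\le K\mathcal E_w$. It does not change when $w$ is rescaled. The relaxation time of Algorithm 2 is $2k(n-k)K(\nu)$, so by [10, Prop. 3],
$$\tau_S(\epsilon)\le\Big\lceil 2nk\,K(\nu)\log\frac1{\epsilon\nu(S)}\Big\rceil.\tag{3.1}$$
Thus $K(\nu)$ takes the place of $r^2$ in (1.1).

### 3.2 Bounds on mixing time

**Theorem 1** (Alg. 1 mixing time). *Let $p>1$, and let $\rho$ be as in Proposition 1. Then $M(\rho,\nu)\le\beta_k^{\,p-1}$, and $\tau_S(\epsilon)\le\lceil\beta_k^{\,p-1}\log(1/\epsilon)\rceil$.*

Our main result concerns the swap chain.

**Theorem 2** (Alg. 2 mixing time). *For every SR weight $\mu$ on $\Omega$ and every $p\ge2$, the constant in (3.1) satisfies*

$$\begin{aligned}
\text{(a)}\quad K(\nu)&\le 32kn^2\,(6n\sqrt k)^{p-2}\,\tbinom nk^{(p-2)/2},\\
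\text{(b)}\quad K(\nu)&\le 32kn^2\,(3n)^{p-2}\,e^{(p-2)k},\\
\text{(c)}\quad K(\nu)&\le (12k^{3/2})^{p}\,2^{pk}.
\end{aligned}$$

Section 4 gives the corresponding lower bounds. Let $K^*(n,k)$ be the supremum of $K(\nu)$ over all SR weights on $\Omega$.

**Corollary 1** (Worst-case rates). *Let $p\ge2$. Then*
$$\max_kK^*(n,k)=2^{(p-2)n/2+O(\log n)}.$$
*Moreover, for $2\le k\le n/2$,*
$$2^{(p-2)k-O(\log k)}\le K^*(n,k)\le\min\big\{e^{(p-2)k+O(\log n)},\ 2^{pk+O(\log k)}\big\}.$$
*The implied constants depend only on an upper bound for $p$. Both statements also hold with the supremum restricted to $k$-DPPs.*

### 3.3 Specific bounds for the peak ratio

Theorem 2 follows from three statements. The first says that each unit of exponent above two costs one factor of the peak ratio, up to a polynomial.

**Theorem 3.** *For $p\ge2$, $K(\nu)\le32kn^2\,(6n\sqrt k\,\Delta)^{p-2}$.*

The proof connects each set $S$ to a common center by conditioning the weight $h(X)^2y^X$ on fewer and fewer elements of $S$. These conditional measures are squares of SR weights, so they mix rapidly. They also put little mass on sets whose height is far below $h(S)/\Delta$. We can therefore discard those sets and charge the remaining edges to $\nu$.

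**Proposition 2** (Peak ratio bounds). *For $p\ge2$, $\Delta\le\min\{\binom nk^{1/2},\beta_k\}$.*

The last statement removes the dependence on the size of the ground set.

**Proposition 3** (Reduction to $2k$ items). *Fix $p>0$. Suppose that $K(\nu')\le K'$ for every ESR measure $\nu'$ with exponent $p$ on the $k$-subsets of at most $2k$ items. Then $K(\nu)\le\binom{2k}kK'$ for every $n$.*

## 4 Worst-case instances

Split $Nk$ items into blocks $B_1,\dots,B_N$ of size $k$, and define
$$\mu_N(S)=\frac{k!}{\prod_b j_b!\binom k{j_b}},\qquad j_b=|S\cap B_b|.\tag{4.1}$$
This weight is SR, by (F4) applied to $(x_1+\dots+x_N)^k$. Each block has weight $1$.

**Theorem 4** (Alg. 2 lower bound). *Let $p\ge2$, $k\ge2$ and $n\ge2k$, and put $A=\binom k{\lfloor k/2\rfloor}^{p-2}$. For $\mu=\mu_2$,*
$$K(\nu)\ge\frac A{2k^2},\qquad\text{and}\qquad\tau_S(1/4)\ge\frac A4\ \text{ for some $S$ with $\nu(S)\ge4^{-k}$}.$$
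*Some $k$-DPP satisfies the same bounds with $A$ replaced by $A\,(ek)^{-p^2}$.*

**Theorem 5** (Alg. 1 lower bound). *Fix $k$ and $p>1$, and let $\nu_N\propto\mu_N^p$. As $N\to\infty$, the infimum of $M(\rho,\nu_N)$ over all SR proposals $\rho$ tends to $\beta_k^{\,p-1}$.*

**Remark 1.** No choice of comparison measure makes (1.1) reach the rate in Corollary 1. Take $n=2k$ and $\mu=\mu_2$, and let $\rho$ be SR with the same support. Write $\rho_j$ for the $\rho$-probability that $|S\cap B_2|=j$. The polynomial $\sum_j\rho_jx^j$ is real-rooted, so Newton's inequalities give $\rho_j\ge\binom kj\rho_0^{1-j/k}\rho_k^{j/k}$. The corresponding $\nu$-probabilities are proportional to $\binom kj^{2-p}$. Hence $r(\rho,\nu)^2\ge\binom k{\lfloor k/2\rfloor}^{p-1}=2^{(p-1)n/2-O(\log n)}$. On an individual instance with small $r$, however, (1.1) can be better than Theorem 2.

## 5 Conclusion and extensions

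For $p\ge2$, the worst-case relaxation time of the swap chain on $n$ items is $2^{(p-2)n/2}$ up to polynomial factors. For $p>1$, the worst case of the best SR proposal is exactly $(k^k/k!)^{p-1}$. Neither bound involves a condition number.

We have not determined the exact rate of the swap chain in terms of $k$ when $n$ is much larger than $2k$. Corollary 1 places the exponent per selected item between $(p-2)\log2$ and $\min\{p-2,\,p\log2\}$. These values differ by a factor of at most $1/\log 2$, and their ratio tends to $1$ as $p\to\infty$. We conjecture that the lower value is correct. We have also not optimized the polynomial factors or treated non-homogeneous measures.

# Supplementary Material

## A Squares of SR measures

**Lemma 1.** *If $\psi$ is an SR weight on $\Omega$, then $K(\psi^2)\le2n$.*

*Proof.* Steps 1 and 2 follow the soft-intersection approach of Chen and Liu [7]. Step 3 converts the resulting inequality into one about swaps.

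*Step 1: a relaxed measure.* Give each item $i$ a twin $i'$. Identify a pair $(S,T)\in\Omega^2$ with the $n$-set $U=S\cup([n]\setminus T)'$. Put $\Psi(U)=\psi(S)\psi(T)$, and let $\Psi$ vanish on all other $n$-sets. By (F1), $\Psi$ is SR.

Let $d(\cdot)$ count the twin pairs contained in a set, so that $d(U)=0$ exactly when $S=T$. For $0<t<1$, put $\pi_t(U)=t^{d(U)}\Psi(U)$.

Let $F$ be a function on $\operatorname{supp}\Psi$. For an $(n-1)$-set $R$ contained in a support set, let $\bar F(R)$ be the average of the values $F(R+a)$ with weights $\Psi(R+a)$. For $a\in U$, put $G_a(U)=F(U)-\bar F(U-a)$. Define
$$\mathcal LF(U)=\sum_{a\in U}t^{d(U-a)-d(U)}G_a(U),\qquad \mathcal D_t(F)=\sum_Rt^{d(R)}\sum_{a\notin R}\Psi(R+a)\big(F(R+a)-\bar F(R)\big)^2 .$$
Grouping terms by $R=U-a$ shows that $\mathcal L$ is self-adjoint in $L^2(\pi_t)$, with quadratic form $\mathcal D_t$. Matroid bases are connected under exchanges, so by (F3) its kernel consists of the constants.

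*Step 2: a spectral gap of at least one.* We have
$$\|\mathcal LF\|_{\pi_t}^2=\sum_U\Psi(U)\sum_{a,b\in U}t^{d(U-a)+d(U-b)-d(U)}G_a(U)G_b(U).$$
The exponent equals $d(U\setminus\{a,b\})$ unless $a$ and $b$, possibly equal, both lie in one twin pair contained in $U$. In that case the exponent is $d(U)-2$, whereas $d(U\setminus\{a,b\})=d(U)-1$. Therefore
$$\|\mathcal LF\|_{\pi_t}^2=\mathcal D_t(F)+\sum_{|Q|=n-2}t^{d(Q)}\Sigma_Q+\sum_U\Psi(U)\big(t^{d(U)-2}-t^{d(U)-1}\big)\sum_{i:\,i,i'\in U}\big(G_i(U)+G_{i'}(U)\big)^2,$$
where
$$\Sigma_Q=\sum_{a\ne b}W_{ab}(F_{ab}-u_a)(F_{ab}-u_b),\quad W_{ab}=\Psi(Q+a+b),\quad F_{ab}=F(Q+a+b),\quad u_a=\bar F(Q+a).$$
We omit indices whose row of $W$ is zero. The sum over $U$ in this expansion is nonnegative, since $t<1$.

To see that $\Sigma_Q\ge0$, assume $W\neq0$. Adding a constant to $F$ does not change $\Sigma_Q$, so assume also that $\sum W_{ab}F_{ab}=0$. Since $\sum_bW_{ab}F_{ab}=u_a\sum_bW_{ab}$, we get $u^\top W\mathbf 1=0$. We also have $\mathbf 1^\top W\mathbf 1>0$, so (F3) forces $u^\top Wu\le0$. Expanding with the same row identity gives
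$$\Sigma_Q=\sum_{a\ne b}W_{ab}(F_{ab}-u_a-u_b)^2-u^\top Wu\ge0.$$

Hence $\|\mathcal LF\|^2_{\pi_t}\ge\langle F,\mathcal LF\rangle_{\pi_t}$ for all $F$. Every nonzero eigenvalue of $\mathcal L$ is thus at least $1$, which means $\mathcal V_{\pi_t}(F)\le\mathcal D_t(F)$.

*Step 3: back to swaps.* Let $f:\Omega\to\mathbb R$, and suppose $F(S,S)=f(S)$. Then $\mathcal V_{\psi^2}(f)\le\mathcal V_{\pi_t}(F)\le\mathcal D_t(F)$. As $t\to0$, only the sets $R$ with $d(R)=0$ remain in $\mathcal D_t$. They are of two kinds:

- $R=I\cup([n]\setminus T)'$, with $I\subset T\in\Omega$ and $|I|=k-1$. Its extensions are the pairs $(S,T)$ with $S\supset I$.
- $R=S\cup([n]\setminus J)'$, with $S\in\Omega$, $S\subset J$ and $|J|=k+1$. Its extensions are the pairs $(S,T)$ with $T\subset J$.

Call the families $\{S\in\Omega:S\supset I\}$ and $\{S\in\Omega:S\subset J\}$ *cliques*. A mean minimizes squared error, so for any constants $c_{\mathcal C}$,
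$$\mathcal V_{\psi^2}(f)\le\sum_{\text{cliques }\mathcal C}\ \sum_{S,T\in\mathcal C}\psi(S)\psi(T)\big(F(S,T)-c_{\mathcal C}\big)^2.$$

Fix a total order on $\Omega$ along which $\psi$ is nondecreasing. Choose $F(S,T)=f(\max\{S,T\})$ and $c_{\mathcal C}=f(S^*)$, where $S^*=\max\mathcal C$. A pair with maximum $S^*$ contributes nothing. A pair with maximum $H\ne S^*$ contributes at most $\psi(H)^2(f(H)-f(S^*))^2$, which is the term of the edge $\{H,S^*\}$ in $\mathcal E_{\psi^2}(f)$.

At most $2(|\mathcal C|-1)$ ordered pairs in $\mathcal C$ have a given maximum $H\ne S^*$. Each edge lies in one clique of each kind, of sizes $n-k+1$ and $k+1$. So each edge term is used at most $2(n-k)+2k=2n$ times. ∎

## B The balancing field and the peak ratio

**Proposition 1.** *For $p>1$, some $y>0$ is the vector of marginals of $\rho(S)\propto\mu(S)(y^S)^{1-1/p}$.*

*Proof.* Put $\theta=1-1/p\in(0,1)$. Let $y$ maximize $g(y)=\sum_S\mu(S)(y^S)^\theta$ over all $y\in[0,\infty)^E$ with $\sum_iy_i=k$. The maximum is positive, so some basis $S$ has $y^S>0$.

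Suppose that $y_i=0$ for some $i\in E$. By (F3), $\{i\}$ extends to a basis $S'\subset S+i$, which contributes nothing to $g(y)$. Writing $\mathbf e_i$ for the $i$-th unit vector, there is therefore $c>0$ such that, for small $\eta>0$,
$$g\big((1-\eta)y+\eta k\mathbf e_i\big)\ge(1-\eta)^{k\theta}g(y)+c\eta^\theta>g(y).$$
This is a contradiction, so $y>0$.

The Lagrange condition now says that $y_i\partial_ig(y)=\theta g(y)\rho[\{i\}]$ is proportional to $y_i$. The marginals and the $y_i$ both sum to $k$, so they are equal. Finally, $\rho$ is SR by (F1). ∎

When using this $y$, we rescale $\mu$ so that $\rho(S)=h(S)y^S$. This changes neither $\nu$ nor $\Delta_y$. Write $Y_C=\sum_{X\supseteq C}y^X$, summed over the support. For $C\subseteq S\in\operatorname{supp}\mu$, we claim that
$$\rho[C]\ge h(S)\,y^C\qquad\text{and}\qquad Y_C\le\beta_k\,y^C.\tag{B.1}$$
Iterating (F2) gives $\rho(S)\le\rho[C]\,y^{S\setminus C}$, which is the first inequality. For the second, put $j=k-|C|$. Then $Y_C\le y^C(\sum_iy_i)^j/j!=y^Ck^j/j!\le\beta_ky^C$.

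**Proposition 2.** $\Delta\le\min\{\binom nk^{1/2},\beta_k\}$.

*Proof.* For $y=\mathbf 1$, the left side in Definition 2 is at most $\binom nkh(S)^2$, and the sum on the right is at least $h(S)^2$. So $\Delta_{\mathbf 1}^2\le\binom nk$.

For the balancing field, Cauchy–Schwarz and (B.1) give
$$\sum_{X\supseteq C}h(X)^2y^X\ge\frac{\rho[C]^2}{Y_C}\ge h(S)^2\,\frac{(y^C)^2}{Y_C}\ge\frac{h(S)^2\,Y_C}{\beta_k^2}.$$
So $\Delta_y\le\beta_k$. ∎

## C Bounds on mixing times

**Theorem 1.** *With the balancing field, $M(\rho,\nu)\le\beta_k^{\,p-1}$ and $\tau_S(\epsilon)\le\lceil\beta_k^{\,p-1}\log(1/\epsilon)\rceil$.*

*Proof.* Taking $C=\emptyset$ in (B.1) gives $h\le1$ and $Y_\emptyset\le\beta_k$. Hence $\mu(S)^p=h(S)^py^S\le\rho(S)$. With $Z=\sum_S\mu(S)^p$, Hölder's inequality gives
$$1=\sum_Sh(S)y^S\le Z^{1/p}\,Y_\emptyset^{1-1/p}.$$
So $Z\ge\beta_k^{1-p}$, and $\nu\le\beta_k^{\,p-1}\rho$.

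The probability of moving from $S$ to $T$ is at least $\min\{\rho(T),\nu(T)\rho(S)/\nu(S)\}\ge\beta_k^{1-p}\nu(T)$. The total variation distance after $t$ steps is therefore at most $(1-\beta_k^{1-p})^t$. ∎

**Theorem 3.** *For $p\ge2$, $K(\nu)\le32kn^2(6n\sqrt k\,\Delta)^{p-2}$.*

*Proof.* Fix any $y>0$, and put $\delta=1/(6n\sqrt k)$ and $\Lambda=(\Delta_y/\delta)^{p-2}$. On the support of $\mu$, define
$$w(X)=h(X)^2y^X,\qquad v(X)=\mu(X)^p=h(X)^{p-2}w(X),$$
and let both vanish elsewhere. By (F1), $\sqrt{w(X)}=\mu(X)(y^X)^{1/2-1/p}$ is SR.

Fix $f:\Omega\to\mathbb R$. When $w[C]>0$, let $w_C$ be the probability measure obtained by conditioning $w$ on $X\supseteq C$, and let $m_C$ be a median of $f$ under $w_C$. Let $\mathcal E_v^C(f)$ be the part of $\mathcal E_v(f)$ coming from edges whose endpoints both contain $C$.

*Claim.* If $i\notin C$, $D=C+i$ and $w[D]>0$, then
$$v[D]\,(m_D-m_C)^2\le32n\,\Lambda\,\mathcal E_v^C(f).\tag{C.1}$$

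To prove the claim, put $\ell=|m_D-m_C|$ and $\sigma=\frac12(w_C+w_D)$. Explicitly,
$$\sigma(X)=w(X)\,\mathbf 1[C\subseteq X]\Big(\frac1{2w[C]}+\frac{\mathbf 1[i\in X]}{2w[D]}\Big).$$
The last factor is a constant times an external field at $i$, so $\sqrt\sigma$ is SR. Also $\sigma\le w/w[D]$, because $w[C]\ge w[D]$.

Let $\tilde f$ be $f$ truncated to the interval between $m_C$ and $m_D$. By the definition of a median, $\tilde f$ takes each of the values $m_C$ and $m_D$ with $\sigma$-probability at least $1/4$. Thus $\mathcal V_\sigma(\tilde f)\ge\ell^2/8$, and Lemma 1 gives
$$\mathcal E_\sigma(\tilde f)\ge\frac{\ell^2}{16n}.$$

Let $\alpha$ be the largest height of a support set containing $D$. Call a support set $X$ *low* if $h(X)<\delta\alpha/\Delta_y$, and *high* otherwise. Applying Definition 2 to a set $S\supseteq D$ of height $\alpha$ gives
$$w_C(\text{low})\le\frac{\delta^2\alpha^2\sum_{X\supseteq C}y^X}{\Delta_y^2\,w[C]}\le\delta^2 .$$
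The same bound holds with $D$ in place of $C$, so $\sigma(\text{low})\le\delta^2$.

Each set lies on at most $kn$ edges, and $\tilde f$ varies by at most $\ell$. Edges with a low endpoint therefore contribute at most $kn\delta^2\ell^2=\ell^2/(36n)$ to $\mathcal E_\sigma(\tilde f)$. Since $\frac1{16}-\frac1{36}\ge\frac1{32}$, and truncation does not increase differences,
$$\frac{\ell^2}{32n}\le\sum_{\substack{\text{edges }\{X,X'\}\\X,X'\text{ high},\ C\subseteq X\cap X'}}\min\{\sigma(X),\sigma(X')\}\,(f(X)-f(X'))^2.\tag{C.2}$$

Because $p\ge2$, every high $X$ satisfies
$$v[D]\,\sigma(X)\le\alpha^{p-2}w[D]\,\sigma(X)\le\alpha^{p-2}w(X)\le\Lambda\,v(X).$$
Multiplying (C.2) by $v[D]$ proves the claim.

Now let $S\in\operatorname{supp}\mu$, so that $m_S=f(S)$. Reveal its elements in uniformly random order, giving $\emptyset=C_0\subset\dots\subset C_k=S$. By Cauchy–Schwarz,
$$(f(S)-m_\emptyset)^2\le k\sum_{j=0}^{k-1}\mathbb E\,(m_{C_{j+1}}-m_{C_j})^2.$$
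The pair $(C_j,C_{j+1})$ is uniform among $k\binom{k-1}j$ possibilities. Multiply by $v(S)$, sum over $S$, and apply (C.1) to the at most $n$ choices of $i$ for each $C$:
$$\mathcal V_v(f)\le\sum_{j=0}^{k-1}\binom{k-1}j^{-1}\sum_{|C|=j}\ \sum_{\substack{i\notin C\\ v[C+i]>0}}v[C+i]\,(m_{C+i}-m_C)^2\le32n^2\Lambda\sum_{j=0}^{k-1}\binom{k-1}j^{-1}\sum_{|C|=j}\mathcal E_v^C(f).$$

The endpoints of an edge share $k-1$ items, so $\sum_{|C|=j}\mathcal E_v^C=\binom{k-1}j\mathcal E_v$. Hence $K(\nu)\le32kn^2\Lambda$. Taking the infimum over $y$ finishes the proof. ∎

**Proposition 3.** *A bound $K'$ on at most $2k$ items implies $K(\nu)\le\binom{2k}kK'$.*

*Proof.* Draw $S$ and $T$ independently from $\nu$. List them in independent uniformly random orders as $s_1,\dots,s_k$ and $s_{k+1},\dots,s_{2k}$. With the convention $0/0=0$, define
$$\xi_{a,i}=\frac{\mathbf 1[s_a=i]}{\Pr(s_a=i\mid s_1,\dots,s_{a-1})},\qquad z_i=\sum_{a=1}^{2k}\xi_{a,i},\qquad\nu_z(X)=\nu(X)z^X.$$
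By (F1), $\nu_z$ is the $p$-th power of an SR weight. It is supported on subsets of $S\cup T$, so $\mathcal V_{\nu_z}(f)\le K'\mathcal E_{\nu_z}(f)$.

The sequence $s_1,\dots,s_k$ has probability $\nu(S)/k!$. Thus $z^S\ge\prod_{a\le k}\xi_{a,s_a}=k!/\nu(S)$, that is, $\nu_z(S)\ge k!$. Likewise $\nu_z(T)\ge k!$. It follows that
$$\mathbb E\,\mathcal V_{\nu_z}(f)\ge\frac{k!}2\,\mathbb E\,(f(S)-f(T))^2=k!\,\mathcal V_\nu(f).$$

For a fixed $X\in\Omega$, expand $z^X=\sum_{\phi:X\to[2k]}\prod_{i\in X}\xi_{\phi(i),i}$. Terms with non-injective $\phi$ vanish. Each $\xi_{a,i}$ has conditional mean at most $1$ given $s_1,\dots,s_{a-1}$. Conditioning successively from the largest index shows that every remaining term has mean at most $1$. So $\mathbb E\,z^X\le(2k)!/k!$.

The mean of a minimum is at most the minimum of the means, so $\mathbb E\,\mathcal E_{\nu_z}(f)\le\frac{(2k)!}{k!}\mathcal E_\nu(f)$. Combining these inequalities gives $\mathcal V_\nu(f)\le\binom{2k}kK'\mathcal E_\nu(f)$. ∎

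*Proof of Theorem 2.* Parts (a) and (b) follow from Theorem 3 and Proposition 2, using $6\sqrt k\,\beta_k\le3e^k$ for (b).

On at most $2k$ items, (a) gives the bound $K'=128k^3(12k^{3/2})^{p-2}2^{(p-2)k}$. Part (c) now follows from Proposition 3, since $\binom{2k}k\le4^k$ and $128k^3\le(12k^{3/2})^2$. ∎

## D Lower bounds

*Proof of Theorem 4.* Consider any SR weight $\mu\le1$ supported on $k$-subsets of $B_1\cup B_2$, with $\mu(B_1)=\mu(B_2)=1$. Call $|S\cap B_2|$ the *level* of $S$. Put $m=\lfloor k/2\rfloor$, and let $Z_m$ be the sum of $\mu^p$ over level $m$.

Let $f$ be the indicator of the levels below $m$. It separates $B_1$ from $B_2$, so $\mathcal V_{\mu^p}(f)\ge1/2$. Every edge on which $f$ changes meets level $m$, and each support set has at most $k^2$ neighbors in the support. So $\mathcal E_{\mu^p}(f)\le k^2Z_m$, and
$$K(\nu)\ge\frac1{2k^2Z_m}.$$

One of the two sides of level $m$ has $\nu$-mass at most $1/2$. Start the chain at the block $S$ on that side. Since $\mu\le1$, we have $\nu(S)\ge4^{-k}$. By stationarity, the chain is at $X$ at any given time with probability at most $\nu(X)/\nu(S)=\mu(X)^p$. It therefore reaches level $m$ within $t$ steps with probability at most $tZ_m$. Its distance from $\nu$ at time $t$ is then at least $1/2-tZ_m$, so
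$$\tau_S(1/4)\ge\frac1{4Z_m}.$$

It remains to bound $Z_m$ in the two examples. By (4.1), $\mu_2$ equals $\binom kj^{-1}$ on level $j$, which contains $\binom kj^2$ sets. So $Z_m=1/A$.

For the $k$-DPP, let $U$ be a Haar-random $k\times k$ orthogonal matrix. Put $V=[\,I_k\ \ U\,]$, padded with zero columns, and $L=V^\top V$. For $S\subseteq B_1\cup B_2$ on level $j$, $\mu(S)=\det L[S]$ is the square of a $j\times j$ minor of $U$. Thus $\mu\le1$, with equality at both blocks.

The first $m$ columns of $U$ have the law of $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is a $k\times m$ standard Gaussian matrix. So on level $m$, each $\mu(S)$ has the law of Wilks' statistic $\det(\Gamma_1^\top\Gamma_1)/\det(\Gamma^\top\Gamma)$, where $\Gamma_1$ is the top $m\times m$ block of $\Gamma$. By [4, §8.4], this is the law of $\prod_{i=1}^m\zeta_i$ for independent $\zeta_i\sim\mathrm{Beta}(\frac i2,\frac{k-m}2)$.

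We have $\prod_i\mathbb E\zeta_i=\prod_i\frac i{i+k-m}=\binom km^{-1}$. For $q=\lceil p\rceil$,
$$\mathbb E\zeta_i^q=\prod_{l=0}^{q-1}\frac{i+2l}{i+k-m+2l}\le(\mathbb E\zeta_i)^q\,e^{q(q-1)/i}.$$
Jensen's inequality then gives $\mathbb E\zeta_i^p\le(\mathbb E\zeta_i^q)^{p/q}\le(\mathbb E\zeta_i)^pe^{p^2/i}$. Since $\sum_{i\le m}1/i\le1+\log k$,
$$\mathbb EZ_m\le\binom km^{2-p}(ek)^{p^2}.$$
Any $U$ for which $Z_m$ is at most its mean gives the required $k$-DPP. ∎

*Proof of Corollary 1.* The upper bounds follow from Theorem 2 and $\binom nk\le2^n$. The lower bounds follow from Theorem 4 and $\binom k{\lfloor k/2\rfloor}\ge2^k/(k+1)$, taking $k=\lfloor n/2\rfloor$ for the first statement. ∎

*Proof of Theorem 5.* Theorem 1 gives the upper bound. For the lower bound, there are $\binom Nkk^k=(1+o(1))N^k\beta_k$ sets that meet $k$ different blocks, and each has $\mu_N=1/\beta_k$. The other $O(N^{k-1})$ sets have weights bounded independently of $N$. So every block $B$ satisfies
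$$\nu_N(B)=(1+o(1))\,N^{-k}\beta_k^{\,p-1}.$$

Let $\rho$ be an SR proposal with $M(\rho,\nu_N)<\infty$. Conditioning it on $|S|=k$ preserves the SR property and does not increase $M$, so we may assume that its marginals sum to $k$. The marginals in some block $B$ then sum to at most $k/N$. By (F2) and the AM–GM inequality,
$$\rho(B)\le\prod_{i\in B}\rho[\{i\}]\le N^{-k}.$$
Hence $M(\rho,\nu_N)\ge(1-o(1))\beta_k^{\,p-1}$, uniformly in $\rho$. ∎
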